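\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\run}{\textsc{Descend}}

\title{Adversarial Contextual Learning without an Exact Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, the cost of realizable adversarial contextual learning with a small separator when the optimization oracle is not exact. A separator is a set of $d$ contexts that tells apart all $N$ policies of a class. Syrgkanis, Krishnamurthy and Schapire showed that a separator and an exact oracle give a polynomial time online learner. We prove that exactness is necessary. For every fixed $\epsilon>0$, an efficient learner with a $(1+\epsilon)$-approximate oracle can be forced to make $2^{\Omega(\sqrt[3]{\log N})}$ mistakes on a class of at most $N$ policies, even though $d=\log_2N$ and some policy is always correct. We then show that the cube root is the right answer. Given only an oracle that finds a consistent policy, a new algorithm makes $d^{O(\sqrt[3]{\log N})}$ mistakes and oracle calls, where previous bounds were polynomial in $N$. The algorithm extends to many actions, bandit feedback and adaptive adversaries. Thus, in the worst case, a $1.01$-approximate oracle is essentially no more useful than a consistency oracle.
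\end{abstract}

\section{Introduction}

We study online learning with adversarial contexts. In each round the learner sees a context, chooses an action and suffers a loss, and it is compared with the best of $N$ policies that map contexts to actions. If some policy is always correct, the halving algorithm makes at most $\log_2N$ mistakes \citep{littlestone}. Its running time is linear in $N$, which is prohibitive for rich policy classes.

A standard remedy is to reduce the online problem to its offline version, by assuming an oracle that minimizes the loss on a given data set. Without further structure such a reduction needs time polynomial in $N$ \citep{hk}. \citet{sks} identified a simple condition that removes this obstacle: a \emph{separator}, which is a known set of $d$ contexts on which no two policies agree everywhere. Their algorithm adds randomly weighted fake samples on the separator and calls the oracle once per round. Its average regret is small after $\mathrm{poly}(d,\log N)$ rounds, whatever contexts arrive.

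This algorithm needs the oracle to resolve very small differences in loss, and exact optimization is rarely available. For disjunctions, the basic example of a class with a small separator, even constant factor approximation is NP-hard \citep{fgrw}. What one can typically hope for is an approximation algorithm, or just an algorithm that finds a policy with no errors when one exists. The latter is what proper PAC learning provides \citep{pv}. \citet{sks} close by asking for a better understanding of separators and of the other settings in which they make efficient learning possible. We answer this question for inexact oracles.

\paragraph{Overview of results.}
Section~\ref{sec:model} defines the oracles. In Section~\ref{sec:upper} we give an algorithm that uses only a consistency oracle. With two actions it makes $d^{O(\sqrt[3]{\log N})}$ mistakes and oracle calls in expectation on every realizable sequence. Section~\ref{sec:bandit} extends it to adversarial contextual bandits.

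Section~\ref{sec:lower} contains our main lower bound, which shows that the cube root cannot be improved. It holds for a much stronger oracle, one that accepts arbitrary weighted data and returns a policy within a factor $1+\epsilon$ of the optimum. It applies to randomized and improper learners with unlimited computation. For two actions and separators of size $\mathrm{poly}(\log N)$, the worst case number of rounds and calls needed to reach error rate $1/4$ on realizable data is therefore as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Oracle & Rounds and calls & Source\\
\hline
exact & $\mathrm{poly}(\log N)$ & \citet{sks}\\
$\alpha$-approximate, any fixed $\alpha>1$ & $2^{\tilde\Theta(\sqrt[3]{\log N})}$ & this paper\\
consistency & $2^{\tilde\Theta(\sqrt[3]{\log N})}$ & this paper\\
\hline
\end{tabular}
\end{center}
Here $\tilde\Theta$ hides powers of $\log\log N$. We also obtain the tradeoff between mistakes and oracle calls for larger budgets, to the same precision.

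\paragraph{Other related work.}
Separators go back to the universal identification sequences of \citet{gks}. The perturbed leader method of \citet{kv} and \citet{sks} has been extended and sharpened by \citet{dudik} and \citet{bs}, among others. Near-optimal regret is now known for i.i.d.\ contexts \citep{bh,banihashem}. For \emph{linear} losses in a known dimension, every $\alpha$-approximate oracle yields an efficient learner that competes with $\alpha$ times the optimal loss \citep{kkl}. Our lower bound rules out an analogue for separators with any competitive ratio, since the optimal loss in our instance is zero.

Online learning with a consistency oracle was studied by \citet{assos} and \citet{ks}. Their mistake bounds are exponential in the Littlestone dimension, which can be $\log_2N$. Without a separator an exponential dependence is necessary \citep{ks,ahr}. The lower bound closest to ours is that of \citet{wu}, who shows that efficient transductive learners with an exact oracle can be forced to make $\Omega(\sqrt{T\log N})$ mistakes in $T$ rounds. That bound is polynomial in the size of the separator, as any bound for an exact oracle must be.

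We borrow several ideas. Hiding the future behind policies that explain the past is due to \citet{hk}, and \citet{ahr} hide future contexts by choosing them at random. \citet{wu} conceals part of a class behind a set that meets every large halfspace, and Lemma~\ref{lem:mask} uses the same counting argument. The recursion in our algorithm is in the spirit of the random facet rule for linear programming \citep{kalai,msw}. The observation that a random sequence of constraints either stays feasible for long or forces many other variables appears in work on parallel search by \citet{kuw}.

\section{Online Learning with Inexact Oracles}\label{sec:model}

There are $K\ge2$ actions, a context space $\mathcal X$, and a class $\Pi$ of at most $N\ge 2$ policies $\pi:\mathcal X\to[K]$. In round $t$ the adversary picks an \emph{outcome} $(x^t,f^t)$, consisting of a context and a loss function $f^t:[K]\to[0,1]$. The learner sees $x^t$ and plays $a^t$. It makes a \emph{mistake} if $f^t(a^t)>0$. With full information it then sees $f^t$, and with bandit feedback only $f^t(a^t)$. A sequence is \emph{realizable} if some policy makes no mistakes on it. An oblivious adversary fixes the sequence in advance, while an adaptive one may use the earlier actions.

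\begin{defn}[Separator]
A set $X\subseteq\mathcal X$ is a separator if the map $\pi\mapsto(\pi(x))_{x\in X}$ is injective on $\Pi$.
\end{defn}

The learner is given $N$ and a separator $X$ of size $d$. It accesses $\Pi$ only through an oracle. A \emph{query} $q$ is a finite list of pairs $(x,f)$ with $f:[K]\to[0,\infty)$, and we write $\Ell(\pi,q)=\sum_{(x,f)\in q}f(\pi(x))$.

\begin{defn}[Oracles]
An \emph{$\alpha$-approximate oracle} returns $\pi\in\Pi$ with $\Ell(\pi,q)\le\alpha\min_{\pi'\in\Pi}\Ell(\pi',q)$. A \emph{consistency oracle} returns $\pi\in\Pi$ with $\Ell(\pi,q)=0$, or reports that there is none. The learner can evaluate a returned policy at any context.
\end{defn}

The case $\alpha=1$ is the oracle of \citet{sks}, because shifting a loss function by a constant does not change the minimizer. For every finite $\alpha$, an $\alpha$-approximate oracle implements a consistency oracle.

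\section{Learning with a Consistency Oracle}\label{sec:upper}

Write the actions of a policy on the separator in binary. This identifies $\Pi$ with a subset of $\{0,1\}^n$, where $n=d\lceil\log_2K\rceil$, and we may assume $N\le2^n$. Let $V$ be the set of policies with no loss so far. It shrinks over time.

A \emph{cube} is a subset of $\{0,1\}^n$ defined by a list of constraints of the form $v_i=b$. A cube $C$ is \emph{alive} if $V\cap C\ne\emptyset$. One oracle call tests this: we add to the real outcomes one fake outcome for each context of the separator, with loss $1$ on the actions that $C$ excludes. A coordinate is \emph{undetermined} in $C$ if it takes both values on $V\cap C$. The undetermined coordinates can be found with $2n$ calls.

\paragraph{The algorithm.}
We perturb by hard constraints. The learner commits to a random alive cube and solves the problem inside it recursively, until the cube dies. The distribution of the cube must be spread out, so that its death reflects real progress. The cube must also be small, so that the recursion is shallow.

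Fix an integer $k\ge100$ and a number $0<\lambda\le k/2$, and let $\phi=\lambda/k$. Let $U$ be the set of undetermined coordinates of a cube $C$ at the moment when the learner commits to $C$. A \emph{probe of depth $j$} is a sequence of $j$ constraints from $U\times\{0,1\}$. We identify it with the cube obtained by adding these constraints to $C$. Let $\nu$ be the distribution that chooses $j\in\{0,\dots,k\}$ with probability proportional to $2^{\phi j}$, and then chooses $j$ constraints uniformly and independently. At any later time, an alive probe is \emph{terminal} if it has depth $k$ or has at most $(1-\phi)|U|$ undetermined coordinates. The learner runs $\run(\{0,1\}^n)$.

\begin{algorithm}[h]
\caption{$\run(C)$, which plays until the alive cube $C$ dies.}
\begin{algorithmic}
\STATE Compute the set $U$ of undetermined coordinates of $C$.
\IF{$U=\emptyset$}
\STATE Obtain the unique policy in $V\cap C$ and follow it until it makes a mistake.
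\ELSE
\WHILE{$C$ is alive}
\STATE Draw probes from $\nu$ until a terminal probe $C'$ is found.
\STATE Call $\run(C')$.
\ENDWHILE
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Mistake bound]\label{thm:upper}
With full information, on every fixed realizable sequence, $\run$ makes at most
\[
M=k^{\,3k\ln(2n)/\lambda\;+\;12(\log_2N)/k}
\]
mistakes in expectation. Its expected total number of calls to the consistency oracle is $O(nk^42^\lambda M)$. In particular:
\begin{enumerate}
\item For suitable $k$ and $\lambda$, both quantities are at most $(2n)^{O(\sqrt[3]{\log N})}$.
\item For every $1\le\lambda\le\log_2N$ and suitable $k$, we have $\log M=O\big(\log^2(2n)\sqrt{(\log N)/\lambda}\big)$.
\end{enumerate}
\end{theorem}

The tilt $2^{\phi j}$ ensures that terminal probes always carry a $1/(k+1)$ fraction of the alive mass. As a result the loop runs at most $k^2$ times on average. Each recursive call either removes a $\phi$ fraction of the undetermined coordinates, or divides the number of policies by about $2^{k-\lambda}$. So the recursion has depth about $(k/\lambda)\log n+(\log N)/k$, while finding a terminal probe takes about $2^\lambda$ calls. Balancing these costs gives the cube root. The proof is in Appendix~\ref{app:upper}.

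\begin{example}(Polynomial time consistency)
Suppose that a binary class has a known separator of size $d\ge2$, and that consistent hypotheses can be found and evaluated in polynomial time. Then the class has an online learner with $2^{O(d^{1/3}\log d)}$ expected mistakes and expected total running time $2^{O(d^{1/3}\log d)}$ times a polynomial in the input length. No other structure is needed.
\end{example}

\begin{example}(One call per round)
Simulate $\run$ at the speed of one oracle call per round, and play arbitrarily whenever the simulation lags behind the real sequence. Every lagging round uses up one call. So a learner that makes at most one call per round also has expected mistake bound $(2n)^{O(\sqrt[3]{\log N})}$.
\end{example}

\section{Bandit Feedback and Adaptive Adversaries}\label{sec:bandit}

A mistake under bandit feedback tells the learner only that a perfect policy has $\pi(x^t)\ne a^t$. This is enough, because $\run$ accepts arbitrary loss functions. To handle adaptivity we use fresh randomness in every round, as in \citet{hp}.

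\paragraph{Bandit algorithm.}
Keep a list of outcomes, initially empty. In round $t$, run $r_t=\lceil6K\ln(Kt^2)\rceil$ fresh independent copies of $\run$ on the list. Each copy ends up holding a policy. Play the action that the largest number of these policies choose at $x^t$. After a mistake, append the outcome $(x^t,\,a\mapsto\one\{a=a^t\})$ to the list. If the list is no longer realizable, empty it.

\begin{theorem}[Bandit mistake bound]\label{thm:bandit}
Let $L^\star$ be the smallest number of mistakes made by a policy in $\Pi$. Against any adaptive adversary, the bandit algorithm makes at most $2KM(1+\E L^\star)+2$ mistakes in expectation. In round $t$ it makes $O(r_tnk^42^\lambda M)$ calls to the consistency oracle in expectation.
\end{theorem}

See Appendix~\ref{app:bandit} for the proof.

\section{A Lower Bound for Approximate Oracles}\label{sec:lower}

We now consider binary classification, with actions $\{0,1\}$ and losses $f^t(a)=\one\{a\ne y^t\}$.

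\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $\epsilon\in(0,1]$. Let $\lambda\ge d^{1/3}$ and $1\le D\le c\,\epsilon\sqrt{d/\lambda}$ be integers, and let $T=2^D$. For every randomized learner that makes at most $2^{\lambda/2}$ oracle calls per round, there are
\begin{itemize}
\item a class of at most $2^d$ binary policies with a known separator of size $d$,
\item a deterministic, stateless $(1+\epsilon)$-approximate oracle for this class, and
\item a fixed realizable sequence of $T$ outcomes,
\end{itemize}
on which the learner makes at least $T/3$ mistakes in expectation, even with full information.
\end{theorem}

\begin{corollary}
Fix $\alpha>1$. Every learner that makes $\mathrm{poly}(d,T)$ calls to an $\alpha$-approximate oracle has expected regret at least $T/3$ on some realizable instance with $N\le2^d$ and $T=2^{\Omega(d^{1/3})}$.
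\end{corollary}
\begin{proof}
Take $\epsilon=\min\{\alpha-1,1\}$ and $\lambda=\lceil d^{1/3}\rceil$. Let $D=\lfloor c'd^{1/3}\rfloor$, with $c'$ small enough that Theorem~\ref{thm:lower} applies and the learner's budget is below $2^{\lambda/2}$.
\end{proof}

For larger budgets, Theorem~\ref{thm:lower} matches the second part of Theorem~\ref{thm:upper}. With $2^\lambda$ calls per round and $\lambda\ge d^{1/3}$, the logarithm of the optimal mistake bound is $1+\sqrt{d/\lambda}$, up to powers of $\log d$.

\paragraph{The construction.}
The class is a union of $T$ \emph{layers} in $\{0,1\}^d$. The policies of layer $t$ know the labels before round $t$ and nothing else. We arrange that in round $t$, on any query the learner can produce, layer $t$ is within a factor $1+\epsilon$ of every later layer. The oracle then never has to reveal the future.

A layer is the set of completions of the leaves of a random tree of partial assignments, in which each generation fixes a few more coordinates at random. A tree conceals another if it branches $2^\lambda$ times more in every generation. Used directly, this gives only polynomially many layers, because the trees must keep shrinking. To get exponentially many, we index the layers by a binary counter. When a bit of the counter turns from $0$ to $1$, the branching in its block of generations drops, and the branching in deeper blocks is restored.

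The current layer must therefore conceal layers that are much \emph{larger} than itself. It can do so because branching increases with depth, so that its generation $s+1$ can imitate generation $s$ of the hidden layer. This shift leaves one generation of the current layer unmatched. We show that this generation costs only an $O(\epsilon)$ fraction of what the hidden layer must pay anyway. This is where the approximation is used. With $D$ blocks, each generation must fix about $D\lambda$ coordinates to be unguessable. Hence we need $D^2\lambda\lesssim d$ for constant $\epsilon$. Appendix~\ref{app:lower} gives the proof.

\section{Discussion}

A separator helps whatever the quality of the oracle: it brings the cost of realizable learning from a power of $N$ down to $d^{O(\sqrt[3]{\log N})}$. The remaining step to polynomial time depends on exact or nearly exact optimization, and no constant approximation factor suffices.

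Three questions remain. Our bounds differ by a factor $\log d$ in the exponent. Our algorithms bound mistakes, and we do not know whether an $\alpha$-approximate oracle allows loss $O(\alpha)L^\star+o(T)$ in subexponential time. Finally, our lower bound concerns black-box access, and it would be interesting to realize it by an explicit class under a cryptographic assumption.

\appendix

\section{Omitted Proofs from Section~\ref{sec:upper}}\label{app:upper}

Fix the sequence of outcomes. For the analysis, let $V$ become empty after the last round. Every cube then has a deterministic death time, and $\run(C)$ returns exactly when $C$ dies. We use only that $V$ is nonempty at the \emph{start} of each round.

\begin{lemma}[Terminal mass]\label{lem:terminal}
Consider a call $\run(C)$ with $U\ne\emptyset$. At any time when $C$ is alive,
\[
\nu(\mathrm{terminal})\ge\frac{\nu(\mathrm{alive})}{k+1}
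\qquad\text{and}\qquad
\nu(\mathrm{alive})\ge\eta:=\frac{2^{-\lambda}}{k+1}.
\]
The expected number of iterations of the loop is at most $k^2$.
\end{lemma}
\begin{proof}
Let $A_j$ and $B_j$ be the $\nu$-masses of the alive and of the terminal probes of depth $j$. Take an alive probe of depth $j<k$ that is not terminal, and add a uniform constraint. This kills the probe only if the coordinate is determined and the bit is the wrong one. So the probe survives with probability at least $1-\phi/2\ge2^{-\phi}$. The tilt cancels this factor, which gives $A_{j+1}\ge A_j-B_j$. Since $A_k=B_k$, every $A_j$ is at most $\sum_iB_i$. Summing over $j$ proves the first inequality. The second holds because the probe of depth $0$ is alive and has mass at least $\eta$.

An iteration draws a probe from $\nu$ conditioned on being terminal, and ends when that probe dies. By symmetry, an independent draw from the same distribution dies no later with probability at least $1/2$. So each iteration multiplies $\nu(\mathrm{alive})$ by at most $1-\frac1{2(k+1)}$ in conditional expectation. Another iteration takes place only if $\nu(\mathrm{alive})\ge\eta$. By Markov's inequality, the number $I$ of iterations satisfies $\Pr[I>i]\le\min\{1,\eta^{-1}e^{-i/(2(k+1))}\}$. Summing over $i\ge0$ gives
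\[
\E I\le1+2(k+1)\big(1+\ln(1/\eta)\big)\le k^2,
\]
where we used $\lambda\le k/2$ and $k\ge100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a=3(\ln k)/\phi$ and $\sigma=12(\log_2k)/k\le1$. For a call that starts with $u$ undetermined coordinates and $|V\cap C|=S$, define
\[
\Psi=\max\{2u,1\}^a\,S^\sigma .
\]
We show by induction on $u$ that this call generates at most $\Psi$ calls to $\run$ in expectation, counting itself. The case $u=0$ is clear.

Let $u\ge1$. Condition on the past at the start of an iteration, and let $u',S',\Psi'$ be the values for the terminal probe that is drawn. We always have $u'<u$ and $S'\le S$. If the probe has depth less than $k$, then $u'\le(1-\phi)u$. Since $\phi\le1/2$, this gives $\Psi'\le(1-\phi)^a\Psi\le k^{-3}\Psi$.

A fixed point of $C$ satisfies $k$ uniform constraints with probability $2^{-k}$. By Lemma~\ref{lem:terminal},
\[
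\E\big[S'\,\one\{\text{depth }k\}\big]\le\frac{2^{-k}S}{\nu(\mathrm{terminal})}\le(k+1)^22^{\lambda-k}S\le2^{-k/4}S .
\]
Jensen's inequality gives $\E[\Psi'\one\{\text{depth }k\}]\le2^{-k\sigma/4}\Psi=k^{-3}\Psi$. Hence $\E\Psi'\le2k^{-3}\Psi$ in every iteration. By induction and Lemma~\ref{lem:terminal}, the expected number of calls is at most $1+2\Psi/k\le\Psi$.

At the root, $\Psi\le(2n)^aN^\sigma=M$. Each mistake ends a different call with $U=\emptyset$, so the expected number of mistakes is at most $M$. An iteration draws at most $(k+1)^22^\lambda$ probes in expectation, and testing a probe takes $2n+1$ oracle calls. So each call to $\run$ makes $O(nk^42^\lambda)$ oracle calls of its own in expectation.

Let $H=\log_2N\le n$. For part 1, take $k=\max\{100,\lceil H^{2/3}\rceil\}$ and $\lambda=\min\{k/2,\,H^{1/3}\log_2(2n)\}$. Then $\log M=O\big((H^{1/3}+\log(2n))\log k\big)$. This is $O(H^{1/3}\log(2n))$, because $\log k$ is both $O(\log(2n))$ and $O(H^{1/3})$. For part 2, take $k=\lceil100\sqrt{\lambda H}\rceil$.
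\end{proof}

\section{Omitted Proofs from Section~\ref{sec:bandit}}\label{app:bandit}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Let $p^t(a)$ be the probability that a fresh copy of $\run$, run on the current list, holds a policy with $\pi(x^t)=a$. Call round $t$ \emph{unlucky} if $p^t(a^t)<1/(2K)$. The action played receives at least $r_t/K$ votes. By the Chernoff bound, round $t$ is unlucky with probability at most $Ke^{-r_t/(6K)}\le1/t^2$. So fewer than two rounds are unlucky in expectation.

Divide time into segments at the moments when the list is emptied. Every proper prefix of the final list of a segment is realizable, so the proof of Theorem~\ref{thm:upper} applies to this list, whatever it turns out to be. The expected number of mistakes of an independent copy of $\run$ on it equals the sum of $p^t(a^t)$ over the learner's mistakes in the segment. This sum is therefore at most $M$. It follows that each segment has at most $2KM$ mistakes outside unlucky rounds.

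Every policy errs at least once in each completed segment, so there are at most $L^\star+1$ segments. The bound on oracle calls follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

We prove Theorem~\ref{thm:lower} with $c=1/28000$. Set
\[
m=\lceil12/\epsilon\rceil,\qquad L=(m+1)D,\qquad R=2^\lambda,\qquad p=\tfrac1{100}\sqrt{\lambda/d}.
\]
We have $m+1\le14/\epsilon$ and $d\le\lambda^3$, and $D\ge1$ forces $\lambda\le d$. Hence
\begin{equation}\label{eq:par}
L\le\frac{\sqrt{d/\lambda}}{2000}\le\frac{\lambda}{2000},\qquad
2pL\le10^{-5},\qquad
3\sqrt{pd}\le0.3\lambda,\qquad
e^{-pd/4}<R^{-3L}.
\end{equation}
Throughout, $d$ is large and $o(1)$ is uniform in the other parameters. Note that $R\ge2^{d^{1/3}}$ exceeds every fixed polynomial in $d$.

\subsection{The Layers}

A \emph{partial assignment} is an element $\rho\in\{0,1,*\}^d$, and its starred coordinates are \emph{free}. A \emph{patch} is a random partial assignment with independent coordinates, each equal to $0$ with probability $p$, to $1$ with probability $p$, and to $*$ otherwise. A \emph{child} of $\rho$ is obtained by copying an independent patch into the free coordinates of $\rho$.

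A \emph{population} is a multiset of partial assignments, each of which remembers its ancestors. Growing a population for one generation with \emph{branching} $B$ replaces each member by $B$ independent children. Let $s_i=i(m+1)$. Generations $s_{i-1}+1,\dots,s_i$ form \emph{block} $i$.

A \emph{node} is a binary string $\beta$ of length at most $D$. We attach a population $G_\beta$ to each node. Let $G_\emptyset=\{*^d\}$. For $|\beta|=i-1$ and $b\in\{0,1\}$, obtain $G_{\beta b}$ by growing $G_\beta$ through block $i$, with
\[
\text{branching }R^{3s-2b}\text{ in generation }s .
\]
We call this the \emph{growth at} $\beta b$. Different nodes use independent patches. Identify the nodes of length $D$, in lexicographic order, with the rounds $1,\dots,T$. The \emph{layer} $\Lambda_t\subseteq\{0,1\}^d$ consists of all completions of members of $G_t$.

A \emph{weight} $w$ specifies a preferred bit and a number $w_j\ge0$ for each $j\in[d]$. Let $w(\rho)$ be the sum of $w_j$ over the coordinates that $\rho$ fixes to the other bit. This quantity never decreases from parent to child. Its increase at a child of $\rho$ is
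\[
\Delta_\rho=\sum_{j\text{ free in }\rho}w_j\xi_j,
\]
where the $\xi_j$ are independent Bernoulli$(p)$ variables. With $\tau_i=R^{-3s_i}$, define
\[
F_i(\rho)=\min\{a:\Pr[\Delta_\rho\le a]\ge\tau_i\},\qquad
\psi_\rho(\theta)=\E e^{-\theta\Delta_\rho}=\prod_{j\text{ free in }\rho}\big(1-p+pe^{-\theta w_j}\big).
\]
Both depend on $w$. For $\theta\ge0$, the value of $\psi$ at an ancestor of $\rho$ is at most $\psi_\rho(\theta)$. Let $\gamma_i=R\tau_i$. Every branching $B$ used in a generation $s<s_i$ satisfies
\begin{equation}\label{eq:sub}
B\gamma_i\le R^{-2}.
\end{equation}

\begin{lemma}[Free coordinates]\label{lem:free}
With probability $1-o(1)$, every member of every generation has at most $d/4$ fixed coordinates. On this event the following holds for every weight $w$, where $\omega$ is the $\lceil d/2\rceil$-th largest of the $w_j$. Every member $\rho$ has a free coordinate with $w_j\le\omega$, and $F_i(\rho)\ge\omega$ for all $i\in[D]$.
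\end{lemma}
\begin{proof}
It suffices to consider generation $L$, which has at most $TR^{3L^2}\le2^d$ members over all layers. In each of them, the coordinates are fixed independently with probability at most $2pL$. So more than $d/4$ are fixed with probability at most $2^d(10^{-5})^{d/4}\le2^{-3d}$. This proves the first claim.

At least $d/2$ coordinates have $w_j\le\omega$, so one of them is free. Similarly, at least $d/4$ free coordinates have $w_j\ge\omega$. Hence $\Pr[\Delta_\rho<\omega]\le e^{-pd/4}<\tau_i$ by \eqref{eq:par}.
\end{proof}

\subsection{Bounding the Cost of One Generation}

Let $|\beta|=i-1$. We say that the node $\beta1$ is \emph{regular for $w$} if every member $\rho$ of generation $s_i-1$ in the growth at $\beta1$ satisfies
\[
F_i(\rho)\le\tfrac\epsilon2\,w(\rho).
\]
We will show that this is very likely for any weight chosen before that growth. The first step is a converse to the Chernoff bound.

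\begin{lemma}\label{lem:tilt}
For every weight $w$ there is a set $\Theta$ of at most $d^2$ positive numbers with the following property. Whenever $F_i(\rho)>0$, some $\theta\in\Theta$ satisfies $\psi_\rho(\theta)\le\gamma_i\,e^{-\theta F_i(\rho)/6}$.
\end{lemma}
\begin{proof}
Let $\Theta$ consist of the integer powers of two in the intervals $[1/(dw_j),\,2d/w_j]$ with $w_j>0$. Write $F=F_i(\rho)$ and $\Delta=\Delta_\rho$. By definition, $\Pr[\Delta<F]<\tau_i$.

Let $P_\theta$ be the law with density $e^{-\theta\Delta}/\psi_\rho(\theta)$. Under it the $\xi_j$ are independent, with means at most $2pe^{-\theta w_j}$. The mean of $\Delta$ under $P_\theta$ is continuous in $\theta$. It is at least $(1-\tau_i)F$ at $\theta=0$ and tends to $0$ as $\theta\to\infty$. Choose $\theta$ so that it equals $F/3$. Since $ue^{-u}\le1$ and $u^2e^{-u}\le0.55$ for $u\ge0$,
\[
\theta F\le6pd\le d,\qquad \operatorname{Var}_{P_\theta}(\theta\Delta)\le1.1\,pd .
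\]
Markov's inequality gives $P_\theta[\Delta\ge F]\le1/3$. Chebyshev's inequality gives $P_\theta[\theta\Delta<\theta F/3-3\sqrt{pd}]\le1/6$. Therefore
\[
\tau_i>\Pr[\Delta<F]=\psi_\rho(\theta)\,\E_{P_\theta}\big[e^{\theta\Delta}\one\{\Delta<F\}\big]\ge\tfrac12\psi_\rho(\theta)\,e^{\theta F/3-3\sqrt{pd}} .
\]
Let $\theta'$ be the least integer power of two that is at least $\max\{\theta,1/F\}$. Since $F$ is a positive sum of some of the $w_j$, we have $w_j\le F\le dw_j$ for some $j$. Hence $\theta'\in\Theta$. Also $\theta'F\le2\theta F+2$, and $\psi_\rho$ is nonincreasing. By \eqref{eq:par},
\[
\psi_\rho(\theta')\le2e^{1/3+0.3\lambda}\,\tau_i\,e^{-\theta'F/6}\le\gamma_i\,e^{-\theta'F/6}.\qedhere
\]
\end{proof}

\begin{lemma}[Regularity]\label{lem:regular}
For each node $\beta$ of length $i-1<D$ there is an event $E_\beta$, determined by $G_\beta$, with the following properties. All these events hold together with probability $1-o(1)$. Conditionally on any $G_\beta$ satisfying $E_\beta$, and for any fixed weight $w$, the node $\beta1$ is regular for $w$ with probability at least $1-1/R$.
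\end{lemma}
\begin{proof}
Let $E_\beta$ be the event that for all weights $w$ and all $\theta>0$,
\begin{equation}\label{eq:W}
\sum_{\rho\in G_\beta}e^{-\theta w(\rho)}\,\one\{\psi_\rho(\theta)\le\gamma_i\}\le d^2 .
\end{equation}
To bound its probability, rescale so that $\theta=1$, and round each $e^{-w_j}$ up to a multiple of $1/d$. There are at most $(2d)^d$ rounded weights. Rounding does not decrease $e^{-w(\rho)}$, and it multiplies $\psi_\rho(1)$ by at most $(1+1/d)^d<3$.

Fix a rounded weight. Let $W_s$ be the sum of $e^{-w(\rho)}$ over those members of generation $s$, on the path to $\beta$, that have $\psi_\rho(1)\le3\gamma_i$. A child is counted only if its parent is. Using $e^u\le1+2u$ on $[0,1]$, the independence of the children, and \eqref{eq:sub}, we get
\[
\E\big[e^{W_s}\mid\text{generation }s-1\big]\le\prod_{\rho\text{ counted in }W_{s-1}}\big(1+6\gamma_ie^{-w(\rho)}\big)^{B}\le e^{W_{s-1}},
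\]
where $B$ is the branching in generation $s$. As $W_0\le1$, we have $\Pr[W_{s_{i-1}}>d^2]\le e^{1-d^2}$. So some $E_\beta$ fails with probability at most $T(2d)^de^{1-d^2}=o(1)$.

Now fix $G_\beta$ satisfying $E_\beta$, and fix any weight $w$. Let $\rho$ be a member of generation $s_i-1$ in the growth at $\beta1$. Write its line of descent as $\rho_0,\rho_1,\dots,\rho_m=\rho$, where $\rho_0\in G_\beta$. For $\theta\in\Theta$ define
\[
Y_\theta(\rho)=\one\{\psi_{\rho_0}(\theta)\le\gamma_i\}\;e^{-\theta w(\rho)}\prod_{l=0}^{m-1}\frac{\gamma_i}{\psi_{\rho_l}(\theta)} .
\]
We have $\E[e^{-\theta w(\rho_{l+1})}\mid\rho_l]=e^{-\theta w(\rho_l)}\psi_{\rho_l}(\theta)$. So each generation contributes a factor $B\gamma_i$ to the expected sum of the $Y_\theta(\rho)$. By \eqref{eq:sub} and \eqref{eq:W},
\[
\E\sum_{\theta\in\Theta}\sum_\rho Y_\theta(\rho)\le d^4R^{-2m}\le1/R .
\]
Suppose that some $\rho$ has $F_i(\rho)>\frac\epsilon2w(\rho)$, and take $\theta$ from Lemma~\ref{lem:tilt}. The bound of that lemma also holds for $\psi_{\rho_l}(\theta)$ at every ancestor $\rho_l$. Hence
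\[
Y_\theta(\rho)\ge\exp\big(\theta\,(mF_i(\rho)/6-w(\rho))\big)\ge1 .
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Earlier Layers Conceal Later Ones}

Fix a weight $w$ and $i\in[D]$. For a member $\rho$ of generation at least $s_i-1$, let $\rho^-$ be its ancestor in generation $s_i-1$, possibly $\rho$ itself. Define
\[
\Phi_i(\rho)=w(\rho)+F_i(\rho^-).
\]
The $i$-th \emph{trial schedule} has branching $R^{3s-1}$ in the generations $s$ of block $i$, and branching $R^{3s+1}$ in later generations.

Let $\beta$ be a node of length at least $i-1$. Imagine growing $G_\beta$ to generation $L$ with fresh patches and the $i$-th trial schedule. Let $\mu_i(\beta)$ be the least number $z$ such that, with probability at least $1/2$, some member of the final population has $\Phi_i\le z$. This median is a function of $w$ and $G_\beta$. For a round $t$ no growth remains, so $\mu_i(t)=\min_{\rho\in G_t}\Phi_i(\rho)$.

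The next two lemmas compare $\mu_i(\beta)$ with the layers below $\beta1$ and below $\beta0$.

\begin{lemma}[Later layers]\label{lem:median}
Let $\beta'$ be a node whose $i$-th bit is $1$, and let $\beta''$ be its parent. For any fixed $w$ and $G_{\beta''}$,
\[
\Pr[\mu_i(\beta')<\mu_i(\beta'')]\le2/R .
\]
\end{lemma}
\begin{proof}
Given $G_{\beta'}$, let $h$ be the probability that its trial growth produces a final member with $\Phi_i<\mu_i(\beta'')$. In every generation of the growth at $\beta'$, the trial schedule branches at least $R$ times more than the actual one. So the trial growth of $G_{\beta''}$ contains $R$ independent copies of the following process: the actual growth at $\beta'$, followed by trial growth.

Since $\Phi_i$ takes finitely many values, the definition of $\mu_i(\beta'')$ gives $(1-\E h)^R\ge1/2$. Hence $\E h\le1/R$. The event in the lemma implies $h\ge1/2$, and Markov's inequality applies.
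\end{proof}

\begin{lemma}[Earlier layers]\label{lem:mask}
With probability $1-o(1)$, the following holds for all $i\in[D]$, all nodes $\beta$ of length $i-1$, all rounds $t$ that have $\beta0$ as a prefix, and all weights $w$:
\[
\min_{\rho\in G_t}w(\rho)\le\mu_i(\beta).
\]
\end{lemma}
\begin{proof}
Fix $\beta$ and $t$, and condition on $G_\beta$. In the first generation of the growth at $\beta0$, split the children of each member into $R$ equal groups. This splits $G_t$ into $R$ independent and identically distributed parts. We claim that for each fixed $w$, a given part has a member with $w\le\mu_i(\beta)$ with probability at least $1/4$.

View the part as a forest labeled by patches. Each member of generation $s_i-1$ has $1/\tau_i$ children. Keep only the child with the smallest $w$, breaking ties by index. The patches below the kept children are still independent, and they are independent of all patches up to generation $s_i$.

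Now form a \emph{contracted} forest by skipping generation $s_i$, that is, by applying the later patches without the patch of the kept child. The contracted forest ends at generation $L-1$. Its branching in generation $s<s_i$ is at least $R^{3s-1}$. Its branching in generation $s\ge s_i$ is at least $R^{3(s+1)-2}=R^{3s+1}$. So it contains a copy of the $i$-th trial growth of $G_\beta$, stopped at generation $L-1$. Since $\Phi_i$ does not decrease along a line of descent, with probability at least $1/2$ the contracted forest has a final member $\rho$ with $\Phi_i(\rho)\le\mu_i(\beta)$. Take the first such member.

The patches of generation $s_i$ are independent of the contracted forest. So with conditional probability at least $1-(1-\tau_i)^{1/\tau_i}\ge1/2$, the kept child of $\rho^-$ increases $w$ by at most $F_i(\rho^-)$. Restoring its patch turns $\rho$ into a member $\hat\rho$ of $G_t$. The two agree except on the coordinates newly fixed by this patch. Hence
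\[
w(\hat\rho)\le w(\rho)+F_i(\rho^-)=\Phi_i(\rho)\le\mu_i(\beta),
\]
which proves the claim.

It remains to handle all weights at once. Encode a partial assignment by the $2d$ indicators of the events $\rho_j=0$ and $\rho_j=1$. Each set $\{\rho:w(\rho)\le z\}$ is then cut out of $3^d$ points by a halfspace in $\mathbb R^{2d}$. By the Sauer--Shelah lemma there are at most $(3^d+1)^{2d+1}$ such sets. A set that each part meets with probability at least $1/4$ is missed by $G_t$ with probability at most $(3/4)^R$. The total failure probability is at most $DT(3^d+1)^{2d+1}(3/4)^R=o(1)$.
\end{proof}

Call the populations \emph{good} if the events of Lemmas~\ref{lem:free} and~\ref{lem:mask} and all the events $E_\beta$ hold. This has probability $1-o(1)$.

\subsection{The Class and the Oracle}

Let $\mathcal X=[d]\cup([T]\times[0,1])$ and $X=[d]$. The context in round $t$ is $x^t=(t,\zeta^t)$ and its label is $y^t$. The variables $\zeta^t\in[0,1]$ and $y^t\in\{0,1\}$ are uniform, and independent of each other and of the populations.

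For $v\in\Lambda_t$, define the policy $\pi_{v,t}$ by
\[
\pi_{v,t}(j)=v_j\ \ (j\in[d]),\qquad
\pi_{v,t}(x^u)=y^u\ \ (u<t),\qquad
\pi_{v,t}(x^t)=v_1\oplus\dots\oplus v_d,
\]
and let it be $0$ at all other contexts. Let $\Pi_t$ contain, for each $v\in\Lambda_1\cup\dots\cup\Lambda_t$, the policy $\pi_{v,u}$ with the largest $u\le t$ such that $v\in\Lambda_u$. The class is $\Pi=\Pi_T$. Each $v$ occurs at most once, so $X$ is a separator and $|\Pi|\le2^d$. If the populations are good, then $\Lambda_T$ contains a vector $v$ of parity $y^T$, and $\pi_{v,T}$ makes no mistakes.

A node is \emph{born} in the first round of which it is a prefix. Let $\F_t$ be generated by the growth at all nodes born by round $t$, the contexts $x^1,\dots,x^t$, and the labels $y^1,\dots,y^{t-1}$. Then $\Pi_t$ is determined by $\F_t$, and $y^t$ is independent of $\F_t$.

A query $q$ induces a weight $w$. At $j\in[d]$, the preferred bit is the action with the smaller total loss, and $w_j$ is the difference between the two totals. Thus
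\begin{equation}\label{eq:loss}
\Ell(\pi_{v,t},q)=w(v)+\kappa(q)+\big(\text{loss of $\pi_{v,t}$ on the part of $q$ outside $X$}\big),
\end{equation}
where $\kappa(q)\ge0$. Let $\hat\pi_t(q)$ be the exact minimizer of $\Ell(\cdot,q)$ over $\Pi_t$, with ties broken lexicographically on $X$. Let $w^{(t)}$ be the weight that prefers the actions of $\hat\pi_t(q)$ and has all $w_j$ equal to $1$.

We say that $q$ \emph{flags} round $u$ if one of the following holds:
\begin{enumerate}
\item[(a)] the context $x^u$ occurs in $q$;
\item[(b)] for the weight $w$, some node $\beta'$ born in round $u$, with parent $\beta''$, has $\mu_i(\beta')<\mu_i(\beta'')$ for some $i$ with $\beta'_i=1$;
\item[(c)] some node $\beta1$ born in round $u$ fails to be regular for one of $w,w^{(1)},\dots,w^{(u-1)}$.
\end{enumerate}
Whether $q$ flags $u$ is determined by $q$ and $\F_u$. \emph{The oracle returns $\hat\pi_u(q)$, where $u$ is the last round that $q$ flags, or $u=1$ if there is none.} For a fixed instance this is a deterministic function of $q$.

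\begin{lemma}[Validity]\label{lem:valid}
If the populations are good, this is a $(1+\epsilon)$-approximate oracle for $\Pi$.
\end{lemma}
\begin{proof}
Fix $q$ and let $u$ be as above. For a round $t>u$, let $\beta$ be the longest common prefix of $u$ and $t$, and let $i=|\beta|+1$. Then $\beta0$ is a prefix of $u$ and $\beta1$ is a prefix of $t$. All nodes on the path from $\beta1$ to $t$ are born after round $u$, so neither (b) nor (c) applies to them.

First we check that $\hat\pi_u(q)\in\Pi$. The node $\beta1$ is regular for $w^{(u)}$, and Lemma~\ref{lem:free} gives $F_i\ge1$ for this weight. So every member of $G_t$ has $w^{(u)}>0$. This means that the restriction of $\hat\pi_u(q)$ to $X$ is not in $\Lambda_t$. As this holds for every $t>u$, the policy belongs to $\Pi$.

Next we compare it with an arbitrary $\pi_{v,t}\in\Pi$. If $t\le u$, then $\pi_{v,t}\in\Pi_u$ and there is nothing to prove. Let $t>u$, and let $v$ be a completion of $\rho\in G_t$. By Lemma~\ref{lem:free} and regularity,
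\[
\omega\le F_i(\rho^-)\le\tfrac\epsilon2w(\rho^-)\le\tfrac\epsilon2w(v).
\]
By Lemma~\ref{lem:mask}, and because (b) does not apply along the path,
\[
\min_{\rho'\in G_u}w(\rho')\le\mu_i(\beta)\le\mu_i(t)\le w(\rho)+F_i(\rho^-)\le\big(1+\tfrac\epsilon2\big)w(v).
\]
Complete the minimizing $\rho'$ with preferred bits. If the parity of the result is not $y^u$, flip one free coordinate with $w_j\le\omega$. We obtain $v'\in\Lambda_u$ of parity $y^u$ with $w(v')\le(1+\epsilon)w(v)$.

The policy $\pi_{v',u}$ lies in $\Pi_u$. Outside $X$, it agrees with $\pi_{v,t}$ except possibly at $x^{u+1},\dots,x^T$, and by (a) none of these contexts occurs in $q$. Now \eqref{eq:loss} gives
\[
\Ell(\hat\pi_u(q),q)\le\Ell(\pi_{v',u},q)\le(1+\epsilon)\,\Ell(\pi_{v,t},q).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that the learner respects its budget on every transcript. Condition on its random coins. Consider an \emph{idealized} run, in which a query $q$ made in round $t$ is answered by $\hat\pi_u(q)$, where $u$ is the last round \emph{up to $t$} that $q$ flags, or $u=1$ if there is none. Queries made after a label is revealed count as queries of the next round. In this run, the queries, the answers and the prediction of round $t$ are all determined by $\F_t$. So the learner makes exactly $T/2$ mistakes in expectation.

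The real run coincides with the idealized one unless some query of the idealized run flags a round later than the one in which it is made. Fix a query made in round $t$. It is finite, so (a) has probability zero for every $u>t$.

Consider a node born in a round $u>t$. Its patches are independent of $\F_{u-1}$ and of the growth at its ancestors, and the weights $w,w^{(1)},\dots,w^{(u-1)}$ are determined by $\F_{u-1}$. By Lemma~\ref{lem:median}, the node triggers (b) with probability at most $2D/R$. By Lemma~\ref{lem:regular}, the probability that it triggers (c) and the populations are good is at most $T/R$.

There are fewer than $2T$ nodes and at most $TR^{1/2}$ queries. So the probability that the populations are good and the two runs differ is at most
\[
TR^{1/2}\cdot2T\cdot\frac{2D+T}{R}\le\frac{6T^3}{R^{1/2}}=o(1),
\]
because $T\le R^{1/2000}$ by \eqref{eq:par}. Averaging over the learner's coins as well, we conclude that
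\[
\E\big[(\text{mistakes in the real run})\cdot\one\{\text{good}\}\big]\ge\big(\tfrac12-o(1)\big)T .
\]
Hence there is a fixed choice of good populations, contexts and labels on which the learner makes at least $T/3$ mistakes in expectation. For this choice the sequence is realizable, and the oracle is $(1+\epsilon)$-approximate by Lemma~\ref{lem:valid}. \qed

\end{document}
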